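\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\Is}{\mathcal I_{\rm s}}
\newcommand{\Io}{\mathcal I_{\rm s1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Fisher Information of Scale for Stationary Sequences:\\
the Sharp Mixing Rate for Root-$n$ Estimation\\ and Local Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the variational Fisher information of scale of Ruckdeschel and Rieder to stationary
sequences. Suppose that the sequence is not identically zero, that its law is known up to scale,
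and that its strong mixing coefficients satisfy $\sum\alpha(n)/n<\infty$. Then, with no assumption
on densities or moments, the information is positive, it is finite iff the scale model is locally
asymptotically normal, and an equivariant estimator attains the information bound. In particular,
scale can be estimated at rate~$\sqrt n$ under logarithmic mixing rates, where M-estimates may
lose this rate. The condition is sharp. For every nonincreasing null sequence $a(n)\ge1/n$ with
$\sum a(n)/n=\infty$, some sequence with $\alpha\le a$ has finite information, is locally
asymptotically normal at no rate, and admits no locally uniformly $\sqrt n$-consistent estimator.
The same series decides whether the centre of a symmetric sequence of unknown law and bounded
spread can be estimated uniformly at rate~$\sqrt n$.
\end{abstract}

\section{Motivation and Definition}

Let $Y=(Y_t)_{t\in\mathbb Z}$ be a strictly stationary real sequence with law~$P$. It generates the
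scale model $(P_\sigma)_{\sigma>0}$, where $P_\sigma$ is the law of~$\sigma Y$ and $n$ consecutive
values are observed. An M-estimate of scale solves $\sum_{t\le n}\phi(Y_t/S_n)=0$. For independent
observations with law~$F$, its standardized asymptotic variance is
$\int\phi^2dF\big/(\int x\phi'\,dF)^2$. Following Huber's (1981) treatment of location, Ruckdeschel
and Rieder (2010) take the largest reciprocal variance as the definition of Fisher information of
scale. After optimizing over multiples of~$\phi$, their quantity reads
\begin{equation}\label{RR}
 \Io(F)=\sup_\phi\Bigl\{2\int x\,\phi'(x)\,F(dx)-\int\phi^2\,dF\Bigr\},
\end{equation}
where $\phi'$ is continuous with compact support. They show that $\Io(F)<\infty$ is equivalent to
local asymptotic normality (LAN). Thus one number, defined without densities, decides whether the
classical efficiency theory applies.

We determine how much independence this principle needs. Dependence is measured by Rosenblatt's
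coefficient
\[
 \alpha(n)=\sup\bigl\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Y_t,\,t\le0),\ B\in\sigma(Y_t,\,t\ge n)\bigr\}.
\]
If $\sum\alpha(n)<\infty$, sums of bounded functions obey the central limit theorem (Ibragimov,
1962). Beyond that range the M-estimates behind~\eqref{RR} break down. For instance, repeat each
term of an i.i.d.\ sequence an independent, aperiodic number of times, with finite mean and infinite
variance. The stationary version is strongly mixing, but $n^{-1}\Var\sum_{t\le n}\phi(Y_t)\to\infty$
for every bounded~$\phi$ that is not a.s.\ constant. We shall see that the principle itself reaches
much further, namely to
\begin{equation}\label{M}
 \sum_{n\ge1}\frac{\alpha(n)}{n}<\infty .
\end{equation}
This allows $\alpha(n)\asymp(\log n)^{-\gamma}$ for every $\gamma>1$.

The test functions must now be allowed to depend on the whole sample. Let $\cC_n$ be the set of
bounded $C^1$ functions on~$\R^n$ for which
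\[
 D\phi(y):=\sum_{t=1}^n y_t\,\partial_t\phi(y)=\frac{d}{du}\,\phi(e^uy)\Big|_{u=0}
\]
is bounded. Expectations refer to $(Y_1,\dots,Y_n)$ under~$P$.

\begin{Def}\label{def}
Fisher information of scale of the stationary law~$P$ is
\begin{equation}\label{Idef}
 \Is(P):=\lim_{c\to\infty}\,\limsup_{n\to\infty}\,\cI_n(c),
\end{equation}
where
\[
 \cI_n(c):=\sup\Bigl\{\frac{2\,\E D\phi}{\sqrt n}-\E\phi^2:\ \phi\in\cC_n,\ |\phi|\le c,\
 |D\phi|\le c\sqrt n\Bigr\}.
\]
\end{Def}

For independent observations this is $\Io(F)$; see Proposition~\ref{sv}.

\begin{Rem}
The bound~$c$ cannot be omitted, so $\Is$ differs from the usual information rate. Cut the time axis
into runs of independent lengths~$l$ with probabilities~$2^{-l}$. On a run of length~$l$, let $Y$ be
constant, with a value drawn from~$G_l$. Let the $G_l$ have smooth densities on separated intervals,
with $\Io(G_l)=2^l/l^2$. A single observation has law $\sum l\,2^{-l-1}G_l$ and information
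$\sum1/(2l)=\infty$. Nevertheless $\Is(P)\le\frac12\sum l^{-2}$. To see this, condition on the runs
and integrate by parts in their values, on the event that the first run has length at most~$L$. The
complement costs at most $2c$ times its probability. Let $n\to\infty$ and then $L\to\infty$.
\end{Rem}

Ruckdeschel (2010) extends~\eqref{RR} to other group models with independent observations. For
dependent observations, LAN is usually derived from a specified structure. Examples are models
driven by independent innovations (Drost, Klaassen and Werker, 1997), hidden Markov chains (Bickel
and Ritov, 1996), Gaussian sequences (Takabatake, Yu and Zhang, 2025), and fractional stochastic
volatility (arXiv:2612.36936). The general criteria of Hallin, van den Akker and Werker (2015) require
an expansion of conditional densities, and the results of Le Cam and Yang (1988) start from a larger
experiment that is already LAN. No such structure is assumed below.

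For the maximal correlation coefficient~$\rho$, the analogue of~\eqref{M} is classical (Ibragimov,
1975; Ibragimov and Rozanov, 1978). It works because $\rho$ controls the variance of a sum when the
sample size doubles. The coefficient~$\alpha$ gives no such control, and the main task of this paper
is to build statistics for which it does. Series of the form~\eqref{M} are also known from strong
laws for bounded mixing sequences (Berbee, 1987). We know of no earlier result that yields
rate~$\sqrt n$, or LAN, from~\eqref{M}.

\section{Main Results}

Write $Y^s=e^{s/\sqrt n}(Y_1,\dots,Y_n)$, let $Q_{n,s}$ be its law, and put
$\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$. The scale model is \emph{LAN with information} $I\in(0,\infty)$ if there
are statistics $\Delta_n\Rightarrow\mathcal N(0,I)$ under~$P$ such that
\begin{equation}\label{LAN}
 \log\frac{dQ_{n,s_n}}{dQ_{n,0}}=s\Delta_n-\tfrac12s^2I+o_P(1)\qquad\text{whenever }s_n\to s\in\R .
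\end{equation}
By invariance, this gives LAN in the parameter~$\sigma$ at every $\sigma>0$, with information
$I/\sigma^2$. LAN \emph{at rate}~$r_n$ means the same with $r_n$ in place of~$\sqrt n$. An estimator is
\emph{equivariant} if $S_n(\sigma y)=\sigma S_n(y)$ for all $\sigma>0$.

\begin{Thm}\label{main}
Assume \eqref{M} and $P(Y_1\ne0)>0$. Then $0<\Is(P)\le\infty$, and $\limsup$ may be replaced by
$\liminf$ in~\eqref{Idef}. Moreover, these three properties are equivalent:
\begin{enumerate}
\item[i)] $\Is(P)<\infty$;
\item[ii)] $\liminf_n\|Q_{n,s}-Q_{n,0}\|<1$ for some $s\ne0$;
\item[iii)] the scale model is LAN.
\end{enumerate}
When they hold, the information in~\eqref{LAN} is $\Is(P)$.
\end{Thm}

\begin{Thm}\label{eff}
Assume \eqref{M} and $P(Y_1\ne0)>0$. There are equivariant estimators~$S_n$, depending on~$P$, such
that under every~$P_\sigma$
\[
 \sqrt n\,(S_n/\sigma-1)\ \Rightarrow\ \mathcal N\bigl(0,\,1/\Is(P)\bigr).
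\]
If $\Is(P)=\infty$, the limit is the point mass at zero.
\end{Thm}

\begin{Thm}\label{sharp}
Let $a(n)\ge1/n$ be nonincreasing with $a(n)\to0$ and $\sum a(n)/n=\infty$. There is a stationary
law~$P$ with $\alpha\le a$, $P(Y_1\ne0)>0$ and $\Is(P)<\infty$ such that
\begin{enumerate}
\item[i)] the scale model is not LAN at any rate~$r_n$;
\item[ii)] for no estimators~$S_n$ is $\sqrt n\,(S_n/\sigma-1)$ tight under~$P_\sigma$ uniformly in
$\sigma$ near~$1$.
\end{enumerate}
\end{Thm}

\section{Consequences for Scale and Location Models}

Under the assumptions of Theorem~\ref{main}, and if $\Is(P)<\infty$, H\'ajek's convolution and local
asymptotic minimax theorems apply. The estimators of Theorem~\ref{eff} are then efficient.

Finiteness can often be checked without any knowledge of the likelihood. In a stochastic volatility
model, the criterion of Ruckdeschel and Rieder need only be applied to the noise.

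\begin{Prop}\label{sv}
Let $Y_t=V_t\xi_t$, where $V$ is stationary and satisfies~\eqref{M}, the $\xi_t$ are i.i.d.\ with
law~$F$ and independent of~$V$, and $P(Y_1\ne0)>0$. Then $0<\Is(P)\le\Io(F)$, with equality on the
right if $V\equiv1$. If $\Io(F)<\infty$, the scale model is LAN.
\end{Prop}

The volatility may be discrete, non-Markov and without moments. It may also have long memory caused
by regimes of heavy-tailed duration.

Location is the special case $Y_t=e^{X_t}$. Under symmetry, rate~$\sqrt n$ can be reached without
knowing the law. Let $\mathcal P_a$ be the set of laws of stationary sequences~$X$ such that
$\alpha\le a$, the sequences $X$ and $-X$ have the same law, and $|X_1|\le1$ with probability at
least~$1/2$.

\begin{Prop}\label{sym}
Let $a(n)\ge1/n$ be nonincreasing with $a(n)\to0$. Estimators~$\hat\theta_n$, based on
$\theta+X_1,\dots,\theta+X_n$ and satisfying
\[
 \lim_{H\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\R,\ P\in\mathcal P_a}
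 P\bigl(\sqrt n\,|\hat\theta_n-\theta|>H\bigr)=0,
\]
exist iff $\sum a(n)/n<\infty$.
\end{Prop}

These are existence results. The constants in the constructions below are not meant for practical
sample sizes.

\appendix
\section{Proofs and Multiscale Test Functions}

For $k>0$ let $\kappa_k$ be a smooth odd function with $0\le\kappa_k'\le1$, $|\kappa_k|\le1.1k$, and
$\kappa_k(x)=x$ for $|x|\le k$. For real functions $\xi,\eta$ of two stretches of~$Y$ at distance at
least~$g$, we use the standard bound $|\Cov(\xi,\eta)|\le4\alpha(g)\|\xi\|_\infty\|\eta\|_\infty$.
It has a vector version whose constant does not depend on the dimension (cf.\ Dehling and Philipp,
1982).

\begin{Lem}\label{groth}
If such $\xi,\eta$ are $\R^d$-valued and centred, with Euclidean norms at most~$r$, then
$|\E\langle\xi,\eta\rangle|\le8\,\alpha(g)\,r^2$.
\end{Lem}

\begin{proof}
By approximation, let $\xi=x_p$ on~$A_p$ and $\eta=y_q$ on~$B_q$, for finite partitions. The numbers
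$c_{pq}=P(A_p\cap B_q)-P(A_p)P(B_q)$ satisfy $|\sum c_{pq}s_pt_q|\le4\alpha(g)$ for all
$s_p,t_q\in[-1,1]$. Grothendieck's inequality, whose constant is less than~$2$, gives
$|\sum c_{pq}\langle x_p,y_q\rangle|\le8\alpha(g)r^2$.
\end{proof}

The next lemma is the main step. It says that information present at one large sample size persists
at all much larger ones.

\begin{Lem}\label{prop}
Let $a$ be nonincreasing with $\sum a(n)/n<\infty$, and let $\varepsilon>0$. There is
$N_0=N_0(a,\varepsilon)$ with the following property. Suppose $\alpha\le a$, $N\ge N_0$,
$\phi\in\cC_N$, $|\phi|\le1$ and $|D\phi|\le b$, where $b>0$. Then there are $Z_n\in\cC_n$ with
$\E Z_n=0$ and $|DZ_n|\le2b\sqrt{n/N}$ such that, for every $H<\infty$,
\begin{equation}\label{Z}
 \limsup_n\E Z_n^2\le\Var\phi+\varepsilon,\qquad
 \limsup_n\sup_{|s|\le H}\E\bigl|\sqrt{N/n}\,DZ_n(Y^s)-\E D\phi\bigr|\le\varepsilon b .
\end{equation}
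The $Z_n$ depend on~$P$ only through the centring constants in~\eqref{rec}. For a fixed~$\phi$ with
$D\phi\in\cC_N$, the bounds~\eqref{Z} hold uniformly over all~$P$ with $\alpha\le a$.
\end{Lem}

We merge blocks in pairs and clip after each merger. Robust merging along a tree also underlies the
remedian of Rousseeuw and Bassett (1990). Our clipping height~$k$ must tend to infinity, so the
scalar covariance bound, of order $\alpha k^2$ per merger, is too weak under~\eqref{M}. We therefore
bound the covariances of many levels at once by Lemma~\ref{groth}. This requires control of the sum
of squares along each edge of the tree, which we enforce by occasionally erasing a block.

\begin{proof}
In this proof $C$ denotes absolute constants, and $N$ is large in terms of $a$ and~$\varepsilon$.

\smallskip\noindent\emph{Construction.}
Put $j_0=\lfloor\log_2N\rfloor$. Divide the levels $j\ge j_0$ into epochs $J\le j<2J$, where
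$J=j_0,2j_0,4j_0,\dots$ In epoch~$J$ use
\[
 g=\lceil2^{J/2}\rceil,\quad k=J^{1/10},\quad q=\lceil J^{1/2}\rceil,\quad
 m=\lceil J^{3/4}\rceil,\quad a_J=a(g).
\]
Since $Ja_J\le4\int_{J/4}^{J/2}a(\lfloor2^x\rfloor)\,dx$, the sum over all epochs satisfies
\[
 \eta_N:=\sum_J\,(Ja_J+J^{-1/5})\ \longrightarrow\ 0\qquad(N\to\infty).
\]
In particular we may assume $a_J\le1/J$ and $k\ge20$.

A block of level~$j_0$ is an interval of $n_{j_0}=N$ sites. For $J\le j<2J$, a block of level~$j+1$
consists of two blocks of level~$j$, its children, with $g$ unused sites between them. Its length is
$n_{j+1}=2n_j+g$. Hence
\begin{equation}\label{len}
 1\le n_j\big/(2^{j-j_0}N)\le1+C2^{-j_0/2}.
\end{equation}
We define $U_j\in\cC_{n_j}$ recursively. On a block of level~$j+1$, let $U_j^-$ and $U_j^+$ be the
values of~$U_j$ on the two children, and put $V_j=(U_j^-+U_j^+)/\sqrt2$. For $J\le i\le j$, let $R_i$
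be the value of~$U_i$ on the rightmost descendant of level~$i$. Set
\[
 x_j=\frac1J\sum_{J\le i\le j-q}R_i^2,\qquad
 y_j=\frac1m\sum_{J\vee(j-m)\le i\le j-q}R_i^2,\qquad
 \gamma_j^{\rm R}=1-\omega(x_j)\,\omega(y_j).
\]
Here $\omega$ is a fixed smooth function with values in $[0,1]$, equal to~$0$ on $[0,A]$ and to~$1$ on
$[A+1,\infty)$. The absolute constant~$A$ is specified in Step~4. Define $\gamma_j^{\rm L}$ in the same
way from the values~$L_i$ on the leftmost descendants. With $\gamma_j=\gamma_j^{\rm L}\gamma_j^{\rm R}$,
put
\begin{equation}\label{rec}
 U_{j_0}=\phi-\E\phi,\qquad U_{j+1}=\gamma_j\,\kappa_k(V_j)-c_j,\qquad
 c_j=\E\,\gamma_j\kappa_k(V_j).
\end{equation}
Let $v_j=\E U_j^2$. Steps 1 and~2 show by induction that $v_j\le2$. As long as this holds, we have
$|c_j|\le\|V_j\|_2\le2$ and $|U_{j+1}|\le1.2k$.

\smallskip\noindent\emph{Step 1: the edges.}
Let $J\le j<2J$. We claim that on a block of level~$j$, with $R_j=L_j=U_j$, and for all data,
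\begin{equation}\label{edge}
 \sum_{i=J}^jR_i^2\le CJ,\qquad \sum_{i=J}^jL_i^2\le CJ .
\end{equation}
This is clear for $j=J$. Otherwise evaluate $x_i,y_i$ on the rightmost descendant of level~$i+1$, for
$J\le i<j$. If both are at least $A+1$, then $|R_{i+1}|=|c_i|\le2$. Let $i_*$ be the last index with
$x_{i_*}<A+1$; it exists since $x_J=0$. Then
\[
 \sum_{J\le i\le i_*+1}R_i^2\le(A+1)J+2k^2(q+1).
\]
Split the indices $i_*<i<j$ into at most $J/m+1$ intervals of at most $m$ elements. In one such
interval, let $i'$ be the last index with $y_{i'}<A+1$, if there is one. The terms $R_{i+1}^2$ with
$i\le i'$ in the interval add up to at most $(A+1)m+2k^2(q+1)$. Every other term is at most~$4$. As
$k^2q\le Cm$, the first bound in~\eqref{edge} follows. The second is symmetric.

\smallskip\noindent\emph{Step 2: moments.}
By~\eqref{rec}, $v_{i+1}\le\E V_i^2=v_i+\E U_i^-U_i^+$. In a block of level~$j+1$, take the vector
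$R=(R_i)_{J\le i\le j}$ of the left child and the vector $L=(L_i)_{J\le i\le j}$ of the right child.
The blocks carrying $R_i$ and~$L_i$ are separated by exactly $g$ sites. By stationarity, $(R_i,L_i)$
has the law of $(U_i^-,U_i^+)$. Lemma~\ref{groth} and~\eqref{edge} give
\[
 v_{j+1}-v_J\le\sum_{i=J}^j\E U_i^-U_i^+=\E\langle R,L\rangle\le CJa_J .
\]
Summing over epochs,
\begin{equation}\label{var}
 v_{j+1}\le\Var\phi+C\eta_N\le2,
\end{equation}
which completes the induction.

Next let $z_j=\|U_j\|_6$. Expand $V_j^6$ and factor each mixed moment, with error at most
$Ca_Jk^6\le C$. Since $\E U_j=0$ and $(\E U_j^3)^2\le v_j\,\E U_j^4\le2z_j^4$, we get
$\E V_j^6\le z_j^6/4+Cz_j^4+C$. Therefore $z_{j+1}\le\|V_j\|_6+2\le0.9z_j+C$, and
\begin{equation}\label{six}
 \sup_j\|U_j\|_6\le C .
\end{equation}

\smallskip\noindent\emph{Step 3: derivatives.}
Put $d_j=2^{-(j-j_0)/2}DU_j/b$. The factor $\gamma_j$ involves only levels up to $j-q$, so
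$|D\gamma_j|\le Ck\sum_{i\le j-q}\|DU_i\|_\infty$. Hence
\begin{equation}\label{der}
 d_{j+1}=\gamma_j\,\kappa_k'(V_j)\,\frac{d_j^-+d_j^+}{2}+e_j,\qquad
 |e_j|\le Ck^22^{-q/2}\max_{i\le j}\|d_i\|_\infty .
\end{equation}
The sum of $k^22^{-q/2}$ over all levels is at most $C\eta_N$, and $|d_{j_0}|\le1$. It follows that
$|d_j|\le2$ for all~$j$, and that $\sum_j\|e_j\|_\infty\le C\eta_N$.

\smallskip\noindent\emph{Step 4: clipping and erasure are rare.}
Let $J\le j<2J$, and let $\sigma$ satisfy
\begin{equation}\label{near}
 2b\,2^{(j-j_0)/2}\,|\log\sigma|\le1 .
\end{equation}
By Step~3, $|U_i(\sigma y)-U_i(y)|\le1$ for $i\le j$. Under~$P_\sigma$, the $U_i$ therefore have second
moments at most~$6$ and sixth moments at most~$C$. The mixing coefficients are those of~$P$. We claim
that
\begin{equation}\label{rare}
 P_\sigma\bigl(|V_j|>k\ \text{ or }\ \gamma_j<1\bigr)\le C(J^{-6/5}+a_J).
\end{equation}
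If $|V_j|>k$, then both $|U_j^-|$ and $|U_j^+|$ exceed $k/5$, because neither exceeds $1.2k$. This has
probability at most $(Ck^{-6})^2+a_J$, as required.

For $\gamma_j^{\rm R}$, let $W_i$ be the value of~$U_i$ on the left sibling of the block
carrying~$R_i$. The blocks of $W_J,W_{J+1},\dots$ are disjoint, run from right to left, and are
separated by $g$ sites. We have $|R_{i+1}|\le(|R_i|+|W_i|)/\sqrt2+2$. Minkowski's inequality gives,
for $J\le i_1\le i_2\le j$,
\[
 \sum_{i_1\le i\le i_2}R_i^2\le C_0\Bigl(k^2+\sum_{i_1\le i<i_2}(W_i^2+1)\Bigr),
\]
where the absolute constant~$C_0$ does not involve~$A$. Take $A=22C_0+1$.

Suppose $\gamma_j^{\rm R}<1$, so that $x_j>A$ and $y_j>A$. The levels $i\ge j-m$ contribute at most
$2k^2(m+1)/J\le1$ to~$x_j$. Hence $j-m>J$, and
\[
 \sum_{J\le i<j-m}W_i^2>20J\qquad\text{and}\qquad\sum_{j-m\le i<j}W_i^2>20m .
\]
A sum of at most $M$ of the $W_i^2$ has mean at most $6M$ and variance at most $C(M+M^2a_Jk^4)$. By
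Chebyshev's inequality, each of the two events has probability at most
$C(1/m+a_Jk^4)\le CJ^{-3/5}$. They depend on stretches separated by $g$ sites, so their intersection
has probability at most $CJ^{-6/5}+a_J$. The same holds for~$\gamma_j^{\rm L}$, and~\eqref{rare}
follows.

\smallskip\noindent\emph{Step 5: conclusion.}
Let $\bar d_j$ be the average of $D\phi/b$ over the $M=2^{j-j_0}$ descendants of level~$j_0$ of a block
of level~$j$. Sum \eqref{der} and~\eqref{rare} over the levels, using stationarity. Under~\eqref{near}
this gives
\[
 \E\,|d_j(\sigma Y)-\bar d_j(\sigma Y)|\le C\eta_N .
\]
The variance of $\bar d_j(\sigma Y)$ is at most $M^{-1}(1+8\sum_{r<M}a(r))$, which tends to~$0$ as
$j\to\infty$. Its mean $\E D\phi(\sigma Y)/b$ tends to $\E D\phi/b$ as $\sigma\to1$. The latter
convergence is uniform in~$P$ if $D\phi\in\cC_N$.

For large~$n$, let $j$ be the largest level with $\sqrt j\,n_j\le n$, and put
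$K=\lfloor n/(n_j+g)\rfloor$. Then $K\asymp\sqrt j$ and $Kn_j/n\to1$. Let $Z_n$ be $K^{-1/2}$ times the
sum of~$U_j$ over $K$ blocks of level~$j$ separated by $g$ sites. For small~$n$ put $Z_n=0$. Then
\[
 \E Z_n^2\le v_j+CKa_Jk^2=v_j+o(1).
\]
Further, $DZ_n$ is $b\,(K2^{j-j_0})^{1/2}$ times the average of~$d_j$ over the $K$ blocks. Since
$K\to\infty$, condition~\eqref{near} eventually holds for all $\sigma=e^{s/\sqrt n}$ with $|s|\le H$.
The assertions now follow from \eqref{len} and~\eqref{var}.
\end{proof}

Let $\phi_0(y)=(y^2-1)/(y^2+1)=\tanh\log|y|$. Then $D\phi_0(y)=4y^2/(1+y^2)^2$ lies in $[0,1]$ and
vanishes only at~$0$.

\begin{Lem}\label{rootn}
Let $a$ be as in Lemma~\ref{prop}, $\alpha\le a$, and $\E D\phi_0(Y_1)\ge\mu_0>0$. There are
equivariant estimators $\tilde S_n$ such that
$\lim_{H\to\infty}\limsup_nP(\sqrt n\,|\log\tilde S_n|>H)=0$, uniformly over such~$P$. They depend only
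on $a$, $\mu_0$ and the centring constants in~\eqref{rec} for $\phi=\phi_0(y_1)$.
\end{Lem}

\begin{proof}
All bounds below are uniform in~$P$. Let $\hat\sigma$ be the root of
$n^{-1}\sum_t\phi_0(Y_t/\sigma)=\E\phi_0(Y_1)$. If there is none, put $\tilde S_n=0$. The left side is
continuous and decreasing in~$\sigma$, and its variance tends to~$0$. Also
$D\phi_0(e^uy)\ge e^{-2|u|}D\phi_0(y)$, so its mean is separated from the right side for
$\sigma\ne1$. Hence $\hat\sigma$ exists with probability tending to one, and $\hat\sigma\to1$ in
probability.

Apply Lemma~\ref{prop} to $\phi_0(y_1)$, with $b=1$, $\varepsilon=\mu_0/200$ and $N=N_0$. Put
$\mu=\E D\phi_0(Y_1)$ and $H_0=20\sqrt N/\mu_0$. For all $m$ from some $m_0$ on, $\E Z_m^2\le2$ and, by
integrating~\eqref{Z} over~$s$,
\[
 \E\sup_{|s|\le2H_0}\bigl|Z_m(e^{s/\sqrt m}Y)-Z_m(Y)-s\mu/\sqrt N\bigr|\le1/2 .
\]
Call a stretch $y$ of $m$ observations \emph{good} if $|Z_m(y)|<5$ and $|Z_m(e^{s/\sqrt m}y)|>5$ for all
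$H_0\le|s|\le2H_0$. By Markov's inequality, a stretch is good with probability at least~$0.8$.

For each $m=4^im_0\le n/2$, select $K_m=\lfloor n/(m+\lceil\sqrt n\,\rceil)\rfloor$ stretches of
length~$m$, separated by $\lceil\sqrt n\,\rceil$ sites. Say that $\sigma$ \emph{passes at}~$m$ if
$|Z_m(y/\sigma)|<5$ for more than half of these stretches~$y$. Let $\Sigma_m$ be the open set of all
$\sigma$ with $|\log(\sigma/\hat\sigma)|<H_0/\sqrt{m_0}$ that pass at $m_0,4m_0,\dots,m$. Let
$\tilde S_n$ be the infimum of the last nonempty~$\Sigma_m$, or $\hat\sigma$ if all are empty. This
estimator is equivariant.

Fix $L\ge2$. By Chebyshev's inequality, the probability that the good stretches fail to form a
majority at some $m\le n/L$ is at most
\[
 C\sum_{m=4^im_0\le n/L}\bigl(K_m^{-1}+a(\lceil\sqrt n\,\rceil)\bigr)\le C/L+o(1).
\]
Here we used $a(n)\log n\to0$, which follows from monotonicity and $\sum a(n)/n<\infty$. Suppose that
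no such failure occurs and that $|\log\hat\sigma|<H_0/\sqrt{m_0}$. Then, for each of these~$m$, the set
$\Sigma_m$ contains~$1$ and lies in $\{|\log\sigma|<H_0/\sqrt m\}$. Thus
$|\log\tilde S_n|\le2H_0\sqrt{L/n}$.
\end{proof}

From now on write $I=\Is(P)$, and let $\underline I\le I$ be defined by~\eqref{Idef} with $\liminf$.
For $\psi\in\cC_n$ and $\delta>0$ put $\psi^\delta(y)=\delta^{-1}\int_0^\delta\psi(e^{t/\sqrt n}y)\,dt$.
Then $|D\psi^\delta|\le2\sqrt n\,\|\psi\|_\infty/\delta$. The next lemma needs no mixing.

\begin{Lem}\label{basic}
If $\phi_n\in\cC_n$ and both $\Var\phi_n$ and $\|D\phi_n\|_\infty/\sqrt n$ are bounded, then
\begin{equation}\label{star}
 \limsup_n\,\bigl\{2\,\E D\phi_n/\sqrt n-\Var\phi_n\bigr\}\le I,
\end{equation}
and the corresponding $\liminf$ is at most~$\underline I$. If $I<\infty$, then
\begin{equation}\label{equi}
 \lim_{\delta\downarrow0}\ \limsup_n\ \sup_{|t|\le\delta}\|Q_{n,t}-Q_{n,0}\|=0 .
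\end{equation}
\end{Lem}

\begin{proof}
Replace $\phi_n$ by $\kappa_k(\phi_n-\E\phi_n)$. Its second moment is at most $\Var\phi_n$, and
$\E D\phi_n/\sqrt n$ changes by $O(k^{-2})$. Letting $n\to\infty$ and then $k\to\infty$ proves the
first two claims.

Now let $\psi_n\in\cC_n$ with $|\psi_n|\le1$, let $r>0$, and put
$\phi_n(y)=\int_0^r(1-t/r)\,\psi_n(e^{t/\sqrt n}y)\,dt$. Then $|\phi_n|\le r$ and
$D\phi_n/\sqrt n=\psi_n^r-\psi_n$. Applying~\eqref{star} to all multiples of~$\phi_n$ gives
$\limsup_n|\E(\psi_n^r-\psi_n)|\le r\sqrt I$. This applies to rescalings of~$\psi_n$ as well. For
$|t_n|\le\delta$ we obtain
\[
 \limsup_n|\E\psi_n(Y^{t_n})-\E\psi_n(Y)|\le2r\sqrt I+2\delta/r .
\]
Since $\cC_n$ contains $C_c^\infty(\R^n)$, the choice $r=\sqrt\delta$ proves~\eqref{equi}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{eff}]
We use Lemmas \ref{prop} and~\ref{rootn} with $a=\alpha$.

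\smallskip\noindent\emph{Positivity and existence of the limit.}
The $Z_n$ in the proof of Lemma~\ref{rootn} satisfy $\liminf_n\E DZ_n/\sqrt n>0$.
Applying~\eqref{star} to a small multiple of them shows that $I>0$.

Choose positive numbers $I_p<I$ increasing to~$I$, and fix~$p$. For some~$c$ and arbitrarily large~$N$
there is $\phi\in\cC_N$ with $|\phi|\le c$, $|D\phi|\le c\sqrt N$ and $2\mu-\E\phi^2>I_p$, where
$\mu=\E D\phi/\sqrt N$. In particular $\mu>I_p/2$ and $\Var\phi\le\mu^2/I_p$. Choose $\varepsilon$
small in terms of $p$, $c$ and~$I_p$, and then such an $N\ge N_0$. Apply Lemma~\ref{prop} to $\phi/c$
with $b=\sqrt N$, and put $T_n^p=cZ_n/\mu$. These functions are centred, satisfy
$|DT_n^p|\le B_p\sqrt n$ for some $B_p\ge1$, and
\begin{equation}\label{Tp}
 \limsup_n\E(T_n^p)^2\le\frac1{I_p}+\frac1p,\qquad
 \limsup_n\sup_{|s|\le p}\E\Bigl|\frac{DT_n^p(Y^s)}{\sqrt n}-1\Bigr|\le\frac1p .
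\end{equation}
Apply Lemma~\ref{basic} to $tT_n^p$ with $t>0$, and let $p\to\infty$. This gives
$\underline I\ge2t-t^2/I$ for all $t>0$. Hence $\underline I=I$.

\smallskip\noindent\emph{An approximate score.}
Suppose for the moment that $I<\infty$. Let $\psi_n\in\cC_n$ with $|\psi_n|\le1$ and
$|D\psi_n|\le pB_p\sqrt n$. Apply~\eqref{star} to $IT_n^p+t\psi_n$ and use~\eqref{Tp}. For all real~$t$,
\[
 \limsup_n\ 2t\,\E\bigl[D\psi_n/\sqrt n-I\,T_n^p\psi_n\bigr]\le t^2+\zeta_p,\qquad
 \zeta_p:=\frac{I^2}{I_p}-I+\frac{2I+I^2}{p}.
\]
Note that $\zeta_p\to0$. Take $t=\pm\sqrt{\zeta_p}$. As the $\psi_n$ were arbitrary,
\begin{equation}\label{score}
 \limsup_n\ \sup\Bigl\{\bigl|\E[D\psi/\sqrt n-I\,T_n^p\psi]\bigr|:\ \psi\in\cC_n,\ |\psi|\le1,\
 |D\psi|\le pB_p\sqrt n\Bigr\}\le\sqrt{\zeta_p}.
\end{equation}

Now let $I\le\infty$ again. Let $p=p(n)\to\infty$ so slowly that the bounds in~\eqref{Tp}, and
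in~\eqref{score} if $I<\infty$, hold at~$n$ up to an error~$1/p$. Put $T_n=T_n^{p(n)}$.
Integrating~\eqref{Tp} over~$s$, we get for every~$H$
\begin{equation}\label{shift}
 \limsup_n\E T_n^2\le1/I,\qquad \E\sup_{|s|\le H}|T_n(Y^s)-T_n(Y)-s|\longrightarrow0 .
\end{equation}

\smallskip\noindent\emph{i) implies iii).}
Put $\Delta_n=IT_n$. Fix $h\in\R$ and $f\in C_c^\infty(\R)$. Define
\[
 w_s(x)=f(x)\exp(-sx+s^2I/2),\qquad d\nu_{n,s}=w_s(\Delta_n)\,dQ_{n,s}.
\]
Let $\psi_n\in\cC_n$ with $|\psi_n|\le1$, let $\delta>0$, and put
$\chi_s(y)=[\psi_n^\delta\,w_s(\Delta_n)](e^{s/\sqrt n}y)$. Then
$\int\psi_n^\delta\,d\nu_{n,s}=\E\chi_s$, and
\[
 \frac{d}{ds}\,\E\chi_s=\E\bigl[D\chi_s/\sqrt n-\Delta_n\chi_s\bigr]
 -\E\bigl[\chi_s\,(\Delta_n(Y^s)-\Delta_n(Y)-sI)\bigr].
\]
For $|s|\le|h|$ we have $\chi_s=O(1)$ and $D\chi_s=O(B_{p(n)}\sqrt n)$. By \eqref{score}
and~\eqref{shift}, both terms tend to~$0$ uniformly in~$s$. Therefore
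$\int\psi_n^\delta\,d(\nu_{n,h}-\nu_{n,0})\to0$.

To remove the smoothing, write
\[
 \int\psi_n^\delta\,d\nu_{n,s}=\frac1\delta\int_0^\delta\E\bigl[\psi_n(Y^{s+t})\,w_s(\Delta_n(Y^s))\bigr]\,dt .
\]
By~\eqref{shift}, replacing $\Delta_n(Y^s)$ by $\Delta_n(Y^{s+t})$ costs $O(\delta)+o(1)$. Replacing
$Y^{s+t}$ by $Y^s$ in both factors then costs $O(\sup_{|t|\le\delta}\|Q_{n,t}-Q_{n,0}\|)$. The result
is $\int\psi_n\,d\nu_{n,s}$. By~\eqref{equi}, and since the $\psi_n$ were arbitrary,
$\nu_{n,h}-\nu_{n,0}\to0$ in total variation.

Use this with $f(x)e^{hx-h^2I/2}$ in place of~$f$. For every $f\in C_c^\infty(\R)$,
\begin{equation}\label{tv}
 f(\Delta_n)\bigl(dQ_{n,h}-e^{h\Delta_n-h^2I/2}\,dQ_{n,0}\bigr)\longrightarrow0
 \quad\text{in total variation.}
\end{equation}
By~\eqref{shift}, $\Delta_n$ is tight under both laws. Hence \eqref{tv} gives the expansion~\eqref{LAN}
for $s_n\equiv h$, and~\eqref{equi} extends it to $s_n\to h$. Taking total masses in~\eqref{tv} and
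letting $f\uparrow1$ shows that every limit law of~$\Delta_n$ under~$P$ has Laplace transform
$e^{h^2I/2}$. So $\Delta_n\Rightarrow\mathcal N(0,I)$.

\smallskip\noindent\emph{The estimator.}
With $\tilde S_n$ from Lemma~\ref{rootn}, put
\[
 S_n=\tilde S_n\exp\bigl(T_n(Y/\tilde S_n)/\sqrt n\bigr),
\]
and $S_n=0$ if $\tilde S_n=0$. This is equivariant, and~\eqref{shift} gives
$\sqrt n\log S_n=T_n(Y)+o_P(1)$. If $I<\infty$, then $T_n=\Delta_n/I\Rightarrow\mathcal N(0,1/I)$. If
$I=\infty$, then $\E T_n^2\to0$. Theorem~\ref{eff} follows.

\smallskip\noindent\emph{The remaining implications.}
LAN entails contiguity, so iii) implies~ii). If $I=\infty$, then $\sqrt n\log S_n\to s$ in probability
under~$Q_{n,s}$. Hence $\|Q_{n,s}-Q_{n,0}\|\to1$ for every $s\ne0$, and ii) implies~i).
\end{proof}

For the converse we need Gaussian sequences that mix at a prescribed rate and slowly lose their
information. The construction is of the classical type of Helson and Sarason (1967) and Ibragimov and
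Rozanov (1978). Let $\rho(m)$ be the largest correlation between linear combinations of past and
future values at distance~$m$. For Gaussian families, it also bounds the correlation of nonlinear
functions (Kolmogorov and Rozanov, 1960).

\begin{Lem}\label{gauss}
Let $b(m)$ be nonincreasing with $b(m)\to0$, $b(1)\le1$, $b(m)\ge b(1)/m$ and $\sum b(m)/m=\infty$.
There is a centred stationary Gaussian sequence with $\rho\le b$ whose variance is bounded by an
absolute constant. Its Fisher information $\iota(M)$ for a common shift of $M$ consecutive values
satisfies $\iota(M)\le2M$ and $\iota(M)=o(M)$.
\end{Lem}

\begin{proof}
Integrals refer to normalized Lebesgue measure on the circle $z=e^{i\lambda}$. Put $\beta_l=b(l^2)/8$,
so that $\sum\beta_l/l=\infty$, and let $h(z)=\exp(\frac12\sum_{l\ge1}\beta_lz^l/l)$. The Taylor
coefficients of~$h$ are nonnegative and at most those of $(1-z)^{-1/4}$. So $h\in H^2$, with norm
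bounded by an absolute constant. Take the spectral density
\[
 f=|h|^2=\exp\Bigl(\sum_l\beta_l\,\frac{\cos l\lambda}{l}\Bigr).
\]
The partial sums of $\sum\cos(l\lambda)/l$ are at least~$-1$. Summation by parts gives
$f\ge e^{-\beta_1}\ge1/2$ and, with Fatou's lemma, $f(\lambda)\to\infty$ as $\lambda\to0$. Now
\[
 \iota(M)=\sup_{x\in\R^M}\Bigl\{2\sum_tx_t-\int\Bigl|\sum_tx_tz^t\Bigr|^2f\Bigr\}
 \le\int\Bigl|\sum_{t=1}^Mz^t\Bigr|^2\frac1f .
\]
The right side is at most $2M$, and it is $o(M)$ by Fej\'er's theorem.

The covariance of a past and a future linear combination of unit variance has the form
$\int z^m(Ah)(Bh)\,\bar h/h$, with polynomials $A,B$ such that $\|Ah\|_2=\|Bh\|_2=1$. The integral
vanishes if $\bar h/h$ is replaced by a trigonometric polynomial~$T$ of degree less than~$m$. Hence
$\rho(m)\le\|\bar h/h-T\|_\infty$.

We have $\bar h/h=\exp(-i\sum\beta_l\sin(l\lambda)/l)$, and the partial sums of $\sum\sin(l\lambda)/l$
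are bounded by~$2$. Put $K=\lceil\sqrt m\,\rceil$. By summation by parts, the terms with $l\ge K$ add up
to at most $4\beta_K$ in modulus. The sum~$u$ of the other terms satisfies $|u|\le2\beta_1$. Let $T$ be
the Taylor polynomial of order $K-1$ of $e^{-iu}$ in~$u$. Its degree is at most $(K-1)^2<m$. Since
$K!\ge m/2$,
\[
 \rho(m)\le4\beta_K+(2\beta_1)^K/K!\le4\beta_K+4\beta_1/m\le b(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
We choose integers $N_1=4<N_2<\cdots$ and independent Gaussian sequences $G^1,G^2,\dots$ in turn.
Given~$N_p$, take $G^p$ from Lemma~\ref{gauss} with
\[
 b_p(m)=\min\{a(2N_pm),\ 2^{-p-1}/N_p\}.
\]
The hypothesis $b_p(m)\ge b_p(1)/m$ holds because $a(n)\ge1/n$. With $M\sim{\rm Bin}(n,1/N_p)$, put
$i_p(n)=N_p\,\E\iota_p(M)/n$. Then $i_p(n)\le2$, and $i_p(n)\to0$ as $n\to\infty$. Choose
$N_{p+1}\ge N_p^4$ such that
\begin{equation}\label{fade}
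 \sum_{r\le p}i_r(n)\le1/p\qquad\text{for all }n\ge\sqrt{N_{p+1}} .
\end{equation}
Give the sites i.i.d.\ types, independent of the~$G^p$: type $p\ge1$ has probability $1/N_p$, and
type~$0$ has the remaining probability. Put $Y_t=0$ at sites of type~$0$. Number the sites of type~$p$
in order by $i\in\mathbb Z$, with $i=1$ for the first positive one. At the $i$th of them put
\[
 Y_t=\exp\bigl(N_p+G_i^p/\sqrt{N_p}\bigr).
\]
Since each $G^p$ is stationary, so is~$Y$.

\smallskip\noindent\emph{Mixing.}
Let $A$ depend on $(Y_t)_{t\le0}$ and $B$ on $(Y_t)_{t\ge g}$. Their conditional probabilities given the
types depend on disjoint sets of types, so they are independent. Let $M_p$ count the sites of type~$p$
strictly between $0$ and~$g$. The conditional covariance of $1_A$ and~$1_B$ is at most
$\frac14\sup_pb_p(M_p+1)$ in modulus. By Chebyshev's inequality, $M_p+1<g/(2N_p)$ has probability at
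most $4N_p/g$. Otherwise $b_p(M_p+1)\le a(g)$. Hence
\[
 \alpha(g)\le\tfrac14\Bigl(a(g)+\sum_p4N_p\,b_p(1)/g\Bigr)\le\tfrac14\bigl(a(g)+2/g\bigr)\le a(g).
\]

\smallskip\noindent\emph{Information.}
Let $\sqrt{N_p}\le n\le\sqrt{N_{p+1}}$, with $p\to\infty$. With probability tending to one, the sample
contains no type above~$p$. On that event, and given the types, the model is a Gaussian shift in
$\log\sigma$. Integrating by parts there, and using $|D\phi|\le c\sqrt n$ elsewhere, we obtain
$\cI_n(c)\le\sum_{r\le p}i_r(n)+o(1)$. By~\eqref{fade}, $\Is(P)\le2$.

\smallskip\noindent\emph{The sample sizes $n=N_p$.}
With probability tending to $1/e$, no type $r\ge p$ occurs. By~\eqref{fade}, the lower types have
expected information $o(n)$. Conditioning on the types therefore gives
\begin{equation}\label{up}
 \limsup_p\|Q_{n,s_n}-Q_{n,0}\|\le1-1/e\qquad\text{for every bounded sequence }s_n .
\end{equation}
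Estimators as in~ii) would make this distance close to~$1$ for large fixed~$s$. This proves~ii).

Next consider the event that some observation exceeds $\exp(N_p)$. Types other than~$p$ contribute
$o(1)$ to its probability. Under~$Q_{n,s}$ the probability is at least
$(1-1/e)\Pr(G_1^p>-s)+o(1)$. Under~$Q_{n,-s}$ it is at most $\Pr(G_1^p>s)+o(1)$. By invariance, for a
large fixed~$s$,
\begin{equation}\label{low}
 \liminf_p\|Q_{n,2s}-Q_{n,0}\|\ge1/2 .
\end{equation}
Suppose that LAN holds at rate~$r_n$. Pass to a subsequence of the~$N_p$ along which $r_n/\sqrt n$
converges in $[0,\infty]$. If the limit is~$0$, LAN forces the distance in~\eqref{low} to~$0$. If it is
positive, then \eqref{up} applies to $\log\sigma=h/r_n$ for every~$h$. But under LAN the limiting
distance tends to~$1$ as $h\to\infty$. Both cases are impossible, which proves~i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sv}]
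Conditioning on~$V$ shows that the mixing coefficients of~$Y$ are at most those of~$V$. So
Theorem~\ref{main} applies. Let $\Io(F)<\infty$. By Theorem~2.2 of Ruckdeschel and Rieder (2010) and its
proof, there is a centred $\Lambda$ with $\int\Lambda^2dF=\Io(F)$ and
$\int x\psi'\,dF=\int\psi\Lambda\,dF$ for the test functions in~\eqref{RR}. Multiplying by a smooth
cutoff $\chi(x/r)$ and letting $r\to\infty$ extends this identity to~$\cC_1$. Apply it in each
variable~$\xi_t$. For $\phi\in\cC_n$ we get $\E D\phi=\E[\phi\sum_{t\le n}\Lambda(\xi_t)]$, whence
$\cI_n(c)\le\Io(F)$.

If $V\equiv1$, apply~\eqref{star} to $n^{-1/2}\sum_t\psi(y_t)$, with $\psi$ a test function
in~\eqref{RR}. This gives $\Is(P)\ge\Io(F)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sym}]
Let the series converge, and put $Y_t=e^{X_t}$. Then $\phi_0(Y_1)=\tanh X_1$ and
$\E D\phi_0(Y_1)\ge\frac12\cosh^{-2}(1)>1/5$. By induction in~\eqref{rec}, each $U_j$ is an odd function
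of~$X$, each $\gamma_j$ is even, and all centring constants vanish. The estimator $\tilde S_n$ of
Lemma~\ref{rootn} is thus the same for all $P\in\mathcal P_a$. Take $\hat\theta_n=\log\tilde S_n$,
computed from the exponentiated data.

Let the series diverge. Take $G$ from Lemma~\ref{gauss} with $b=\min(a,1)$. A small multiple of~$G$ has
its law in~$\mathcal P_a$. For each~$h$, the Kullback--Leibler divergence between the parameters
$\theta=0$ and $\theta=h/\sqrt n$ is $O(\iota(n)/n)$ and tends to~$0$. So no estimators have the stated
property.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences.
\emph{Probab. Theory Related Fields} 74, 255--270.
\item Bickel, P.J., Ritov, Y. (1996). Inference in hidden Markov models I: Local asymptotic normality
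in the stationary case. \emph{Bernoulli} 2, 199--228.
\item Dehling, H., Philipp, W. (1982). Almost sure invariance principles for weakly dependent
vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.
\item Drost, F.C., Klaassen, C.A.J., Werker, B.J.M. (1997). Adaptive estimation in time-series models.
\emph{Ann. Statist.} 25, 786--817.
\item Hallin, M., van den Akker, R., Werker, B.J.M. (2015). On quadratic expansions of log-likelihoods
and a general asymptotic linearity result. In: \emph{Mathematical Statistics and Limit Theorems}.
Springer.
\item Helson, H., Sarason, D. (1967). Past and future. \emph{Math. Scand.} 21, 5--16.
\item Huber, P.J. (1981). \emph{Robust Statistics}. Wiley.
\item Ibragimov, I.A. (1962). Some limit theorems for stationary processes.
\emph{Theory Probab. Appl.} 7, 349--382.
\item Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables.
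\emph{Theory Probab. Appl.} 20, 135--141.
\item Ibragimov, I.A., Rozanov, Y.A. (1978). \emph{Gaussian Random Processes}. Springer.
\item Kolmogorov, A.N., Rozanov, Y.A. (1960). On strong mixing conditions for stationary Gaussian
processes. \emph{Theory Probab. Appl.} 5, 204--208.
\item Le Cam, L., Yang, G.L. (1988). On the preservation of local asymptotic normality under
information loss. \emph{Ann. Statist.} 16, 483--520.
\item \emph{Local asymptotic normality for partially observed fractional stochastic volatility models
with non-Gaussian noise} (2026). arXiv:2612.36936.
\item Rousseeuw, P.J., Bassett, G.W. (1990). The remedian: a robust averaging method for large data
sets. \emph{J. Amer. Statist. Assoc.} 85, 97--104.
\item Ruckdeschel, P. (2010). Fisher information in group-type models. arXiv:1005.1027.
\item Ruckdeschel, P., Rieder, H. (2010). Fisher information of scale. arXiv:1005.0983.
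\item Takabatake, T., Yu, J., Zhang, C. (2025). Optimal estimation for general Gaussian processes.
arXiv:2509.04987.
\end{list}

\end{document}
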